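\documentclass[11pt]{article}
\usepackage{amsmath,amsfonts}
\newcommand{\R}{\mathbb{R}}
\renewcommand{\P}{\mathbb{P}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\cali}{{\cal I}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\diag}{\mathrm{diag}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{cor}[theorem]{Corollary}
\newtheorem{assumption}{Assumption}
\numberwithin{equation}{section}
\newcommand{\EndPf}{\hfill\rule{.8ex}{.9ex}\medskip}

\begin{document}
\title{Reversibility, symmetric paths to overflow,\\
and the shape of the loss curve}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We consider the variational problem of buffer overflow for smooth,
positive, state-dependent jump rates in detailed balance, with the
buffer draining at every equilibrium. The cost is concave in the buffer
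size, and every optimal busy period is symmetric in time. The limits of
such costs are exactly the nonnegative concave functions. We then prove
a counterpart that needs no scaling limit: with reversible Markov input,
the loss rate of a finite fluid buffer is log-convex in its size. A
finite irreducible chain has this property for all assignments of
traffic rates if and only if it is reversible.
\end{abstract}

\noindent
{\bf keywords} Variational problems, Large deviations, Reversibility,
Fluid buffers, Log-convexity.

\section{Introduction}\label{s:intro}
We study how the likelihood of overflow depends on the size of a buffer.
The setting is the fluid model of Anick, Mitra and Sondhi \cite{ams}, in
the large deviations form given to it by Weiss \cite{We}. In a system of
size $n$, the steady-state probability that the buffer holds more than
$nB$ is $\exp(-n\cali(B)+o(n))$, where $\cali(B)$ is the least cost of a
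path that fills the buffer. Shwartz and Weiss \cite{SW} treat this
free-time problem for constant jump rates by dilating paths. Dilation
shows that the optimal path is unique, and that the cost of filling the
buffer, once the input has reached capacity, is
\begin{equation}\label{e:sqrt}
\text{constant}\times\sqrt B .
\end{equation}
For state-dependent rates dilation is no longer a symmetry, and their
conclusions concern small $B$.

The function \eqref{e:sqrt} is concave: each added unit of buffer buys
fewer orders of magnitude than the one before. We ask what replaces
dilation, and what remains of this shape, when the rates depend on the
state and $B$ is not small. We also ask whether the shape is created by
the limit $n\to\infty$, or is already present in a finite system.

Previous work on the shape of $\cali$ concerns independent sources.
Botvich and Duffield \cite{bd} express $\cali$ through the moment
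generating function of one source, and Mandjes and Ridder \cite{mr}
obtain the optimal path from that expression. Elwalid, Heyman, Lakshman,
Mitra and Weiss \cite{ehlmw} give an affine lower bound on $\cali$ for
independent reversible sources. For Gaussian sources, Mandjes \cite{Ma}
relates the curvature of $\cali$ to the sign of the correlation on the
time scale of overflow. For finite systems the closest result we know is
that of Kumaran, Mandjes and Stolyar \cite{kms}: for general input, the
loss rate $L(B)$ of a buffer of size $B$ is convex. Convexity does not
constrain the curvature of $\log L$, which is the scale on which small
losses are compared.

For reversible models we replace dilation by reflection in time. Under
detailed balance and the regularity and stability conditions of
\S~\ref{s:assns}, in any dimension and with interaction between sources
allowed, $\cali$ is concave on $(0,\infty)$ and every optimal busy
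period satisfies
\begin{equation}\label{e:sym}
r(t)=r(T-t),\qquad 0\le t\le T .
\end{equation}
Symmetry would follow from uniqueness, but we do not assume uniqueness.
Nothing stronger than concavity survives pointwise limits: every
nonnegative concave function is a limit of costs of birth--death models.
Reflecting a minimizer is the method of Lopes \cite{Lo} and Mari\c{s}
\cite{Mar} for elliptic problems, and B\'ethuel, Gravejat and Saut
\cite{bgs} used reflection to prove concavity of a minimal energy.

The second question has an exact answer. For stationary reversible
Markov input, under the technical conditions of Theorem~\ref{t:logcvx},
\begin{equation}\label{e:logcvx}
L\bigl(\gamma B_0+(1-\gamma)B_1\bigr)\le L(B_0)^{\gamma}L(B_1)^{1-\gamma},
\qquad B_0,B_1>0,\quad 0<\gamma<1 .
\end{equation}
Conversely, a finite irreducible chain that satisfies \eqref{e:logcvx}
for all traffic rates is reversible. We start from the spectral theory
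of reversible fluid models (Mitra \cite{Mi}, Rogers \cite{Ro}). The new
step is to express an upper bound on the loss as a bound on a matrix
norm, to which the three lines theorem applies.

Our variational results concern paths in the open region where all jump
rates are positive, and they do not settle uniqueness in several
dimensions. The results on $\cali$ and on $L$ are proved separately; we
neither use nor prove a limit theorem connecting them.

In \S\S~\ref{s:problem} and \ref{s:assns} we set up the variational
problem, and \S~\ref{s:exist} deals with existence.
Sections~\ref{s:concave} and \ref{s:symmetry} prove concavity and
symmetry. In \S~\ref{s:buffer} we derive a formula for the loss rate,
and in \S~\ref{s:logcvx} we prove \eqref{e:logcvx} and its converse.
Section~\ref{s:cm} gives a stronger property for the model of \cite{ams}.

\section{The variational problem}\label{s:problem}
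The state lies in an open set $G\subset\R^K$. It jumps in the directions
$e$ of a finite set $E$, with rates $\lambda_e(x)$. Put
\[
H(x,p)=\sum_{e\in E}\lambda_e(x)\bigl(\exp\ip pe-1\bigr),\qquad
\ell(x,y)=\sup_p\bigl(\ip py-H(x,p)\bigr)\ge0 .
\]
The net input rate is $g(x)=\ip ax-C$, with $a\ne0$. A {\em path} is an
absolutely continuous map from a compact interval, usually $[0,T]$, into
$G$. Its cost and its accumulated net input are
\[
J(r)=V(r(0))+\int_0^T\ell(r,r')\,dt,\qquad A_r(t)=\int_0^tg(r(s))\,ds ,
\]
where $V$, specified below, is the steady-state cost of the initial
point.
\vspace{3mm}

\noindent{\bf Problem B.} Given $B>0$, minimize $J(r)$ over all $T$ and
all paths with $A_r(T)\ge B$.
\vspace{3mm}

\noindent
Let $\cali(B)$ be the infimum. A {\em minimizer} is a path with
$A_r(T)=B$ and $J(r)=\cali(B)$. A {\em solution} is a minimizer with
$0<A_r(t)<B$ for $0<t<T$. Thus a solution is a single busy period,
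observed until the first overflow.

\section{Assumptions}\label{s:assns}
\begin{assumption}\label{a:rev}
\begin{itemize}
\item[]
\item[{[A]}] $E=-E$, $E$ spans $\R^K$, and each $\lambda_e$ is positive
and $C^2$ on $G$.
\item[{[B]}] $V\ge0$ is $C^2$, and
$\lambda_{-e}(x)=\lambda_e(x)\exp\ip{\nabla V(x)}e$ for all $e$ and $x$.
\item[{[C]}] $g>0$ somewhere in $G$, and $g<0$ wherever $\nabla V=0$.
\end{itemize}
\end{assumption}
Part [B] is detailed balance with respect to $\exp(-nV)$, to leading
order. It holds for the phone and data example of \cite{SW} when
$\lambda\gamma\psi=\mu\theta\delta$, in the notation used there. It is
preserved by mean-field interactions: multiplying each $\lambda_e$ by
$\exp(-\ip{\nabla\Psi}e/2)$, for a smooth $\Psi\ge0$, replaces $V$ by
$V+\Psi$. Closed models are included by eliminating a coordinate.

By [B], $H(x,p)=H(x,\nabla V(x)-p)$. Taking Legendre transforms gives
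the familiar time reversal identity
\begin{equation}\label{e:rev}
\ell(x,y)-\ell(x,-y)=\ip{\nabla V(x)}y .
\end{equation}
Hence $\ell_0(x,y)=\ell(x,y)-\frac12\ip{\nabla V(x)}y$ is even and convex
in $y$, it is at least $\frac12|\ip{\nabla V(x)}y|$, and
\begin{equation}\label{e:Jsym}
J(r)=\tfrac12V(r(0))+\tfrac12V(r(T))+\int_0^T\ell_0(r,r')\,dt .
\end{equation}
By [A], $H$ is strictly convex in $p$, so its minimum is at
$\nabla V/2$. Therefore $\ell(x,0)=-H(x,\nabla V/2)$ vanishes only where
$\nabla V=0$.

Identity \eqref{e:rev} also gives $\ell(x,y)\ge\ip{\nabla V(x)}y$. So
$V(r(t))\le J(r)$ for all $t$, and restricting a path to a subinterval
does not increase $J$. Equality holds in this bound on $\ell$ along a
trajectory of the drift $x'=H_p(x,0)$ run backwards. Thus, if the drift
has a globally attracting point $q$ with $V(q)=0$, then $V(x)$ is the
cost of reaching $x$ from $q$. In that case Problem B is the
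steady-state problem of \cite[\S~7]{SW}, for paths in $G$.

\section{Existence}\label{s:exist}
The later results do not rely on existence, but we record a sufficient
condition. Note that $\cali(B)<\infty$, since a path may rest at a point
where $g>0$.

\begin{theorem}
Let Assumption~\ref{a:rev} hold. If $\{x\in G:V(x)\le c\}$ is compact
for some $c>\cali(B)$, then Problem B has a solution.
\end{theorem}

{\bf Proof}: Paths with $J\le c$ stay in this compact set. On it,
$\ell(x,0)$ vanishes only at points where $g<0$, so
$\ell(x,0)\ge\theta_0g(x)+\eta$ for some $\theta_0,\eta>0$. Since
$\ell_0(x,y)\ge\ell(x,0)$, \eqref{e:Jsym} gives $T\le c/\eta$ for all
such paths that meet the constraint. Extend the paths of a minimizing
sequence by constants to $[0,c/\eta]$. Their costs stay bounded, and
$\ell$ is convex and uniformly superlinear in $y$. Tonelli's compactness
and lower semicontinuity theorems give a limit $(r,T)$ with
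$A_r(T)\ge B$ and $J(r)\le\cali(B)$. Stop it when $A_r$ first equals
$B$, and start it at the last earlier zero of $A_r$.
\EndPf

\section{Concavity}\label{s:concave}
Given a path $r$ and $0<\tau<T$, reflect each of its two pieces about
$\tau$:
\begin{align*}
r^-(t)&=r(\min(t,2\tau-t)), && 0\le t\le2\tau,\\
r^+(t)&=r(\max(t,2\tau-t)), && 2\tau-T\le t\le T .
\end{align*}
Their total net inputs are $2A_r(\tau)$ and $2A_r(T)-2A_r(\tau)$. By
\eqref{e:Jsym},
\begin{equation}\label{e:reflect}
J(r^-)+J(r^+)=2J(r).
\end{equation}

\begin{theorem}\label{t:concave}
Under Assumption~\ref{a:rev}, $\cali$ is concave on $(0,\infty)$.
Conversely, every concave $f:(0,\infty)\to[0,\infty)$ is a pointwise
limit of costs $\cali$ of models that satisfy Assumption~\ref{a:rev}
with $K=1$ and $E=\{1,-1\}$.
\end{theorem}

{\bf Proof}: Let $B_0,B_1>0$ and $A_r(T)\ge(B_0+B_1)/2$. Choose $\tau$
with $A_r(\tau)=B_0/2$. Then \eqref{e:reflect} gives
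$\cali(B_0)+\cali(B_1)\le2J(r)$. So $\cali$ is midpoint concave. It is
also nondecreasing, hence concave.

For the converse, $f$ is the infimum of its supporting lines, and these
have nonnegative coefficients. So it suffices to approximate
$\min_{k\le N}(\alpha_k+\delta_kB)$, where $0<\alpha_1<\dots<\alpha_N$
and $\delta_1>\dots>\delta_N>0$. This function equals
\[
F(B)=\inf_{u>\alpha_1}\bigl(u+\vartheta(u)B\bigr),
\]
where $\vartheta$ is the nonincreasing step function on $\R$ that starts
at $\delta_1$ and drops to $\delta_k$ at $\alpha_k$. Mollifying
$\vartheta$ on a scale $\varepsilon$ changes $F$ by at most
$\varepsilon$, so we may take $\vartheta$ smooth.

Let $v\ge0$ be smooth on $G=(0,\infty)$, with $v(u)=u$ for
$u\ge\alpha_1$, and with a single critical point, at which $v=0$. For
large $M$ put $V(x)=v(Mx)$ and $g(x)=x-\alpha_1/M$. Choose a smooth
birth rate $\lambda>0$, with death rate $\mu=\lambda\exp V'$, so that
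\[
\ell(x,0)=(\sqrt\mu-\sqrt\lambda)^2=\vartheta(Mx)\bigl(g(x)+M^{-2}\bigr)
\quad\text{where }g(x)\ge0 .
\]
Assumption~\ref{a:rev} holds. Constant paths at $x=u/M$ show that
$\limsup_{M\to\infty}\cali(B)\le F(B)$.

For the lower bound, fix $\varepsilon\in(0,1)$. Where $g\ge0$ we have
\[
\ell_0(x,y)=\sup_s\left(sy+\ell(x,0)\,
\frac{\cosh(M/2)-\cosh s}{\cosh(M/2)-1}\right).
\]
Take $s=\pm(1-\varepsilon)M/2$. For $M$ large this yields
\[
\ell_0(x,y)\ge(1-\varepsilon)
\left(\tfrac12|V'(x)y|+\vartheta(Mx)\max(g(x),0)\right),
\]
and the same inequality holds where $g<0$. Let $A_r(T)\ge B$ and
$u=M\max r$, so that $u>\alpha_1$. The function $V(r(t))$ takes the
value $u$, so its total variation plus its two end values is at least
$2u$. By \eqref{e:Jsym},
$J(r)\ge(1-\varepsilon)(u+\vartheta(u)B)\ge(1-\varepsilon)F(B)$.
\EndPf

Concavity can fail without reversibility, as one expects from the
discussion of sources that are not bursty in \cite{bd}. Let independent
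sources move around a cycle of ten states at rate $5$. Each has net
input $1/4$ in five consecutive states and $-3/4$ in the others. If
$Y_t$ is the net input of one stationary source in time $t$, the formula
of \cite{bd} reads
\[
\cali(B)=\inf_{t>0}\sup_\theta\bigl(\theta B-\log\E e^{\theta Y_t}\bigr).
\]
Let $\phi>0$ be a function on the cycle that is divided by $3$ on
leaving each of the first five states, and multiplied by $3$ on leaving
each of the others. With $X_t$ the state of the source,
$\phi(X_t)\exp(40Y_t/3)$ is a martingale. So $\cali(B)-40B/3$ is bounded
below, and a concave $\cali\ge0$ would satisfy $\cali(1/8)\ge5/3$. But
$\P(Y_{1/2}=1/8)\ge1/4$, so $\cali(1/8)\le\log4<5/3$.

\section{Symmetry and uniqueness}\label{s:symmetry}
Since we minimize over absolutely continuous paths, the multiplier rule
needs a proof.

\begin{lemma}\label{l:mult}
Let Assumption~\ref{a:rev} hold and let $r$ be a minimizer. Then $r$ is
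$C^1$, and there is a number $\theta\in[\cali'(B+),\cali'(B-)]$ such
that $p=\ell_y(r,r')$ satisfies
\begin{equation}\label{e:ham}
r'=H_p(r,p),\quad p'=-H_x(r,p)-\theta a,\quad
p(0)=\nabla V(r(0)),\quad p(T)=0 .
\end{equation}
Two minimizers that agree on an interval of positive length agree
wherever both are defined.
\end{lemma}

{\bf Proof}: By [A], $p\mapsto y=H_p(x,p)$ is a diffeomorphism of
$\R^K$. So $\ell$ is $C^1$, with $\ell_y=p$, $\ell_x=-H_x$ and
\[
\ell=\sum_e\lambda_e\,(u_e\exp u_e-\exp u_e+1),\qquad u_e=\ip pe .
\]
Now $\exp u\le(u\exp u-\exp u+1)+2$, and $|p|$ is at most a constant
times $\max_eu_e$. Hence $|\ell_x|+|\ell_y|\le c(1+\ell)$ for $x$ in a
compact set.

Let $\varphi$ be $C^1$. By Gronwall's inequality,
$1+\ell(r+\varepsilon\varphi,r'+\varepsilon\varphi')$ is at most
$2(1+\ell(r,r'))$ for small $\varepsilon$. By dominated convergence,
$J(r+\varepsilon\varphi)$ has at $\varepsilon=0$ the derivative
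\[
\ip{\nabla V(r(0))}{\varphi(0)}
+\int_0^T\bigl(\ip{\ell_x}\varphi+\ip p{\varphi'}\bigr)dt .
\]
Moreover $J(r+\varepsilon\varphi)\ge\cali(B+\varepsilon\int\ip a\varphi)$,
with equality at $\varepsilon=0$. So the derivative vanishes when
$\int\ip a\varphi=0$, and it therefore equals $\theta\int\ip a\varphi$
for some $\theta$. The same inequality places $\theta$ in the stated
interval. The du Bois-Reymond lemma now gives \eqref{e:ham}, and with it
the regularity of $r$.

On any interval, $r$ determines $p$ and then $\theta$. The last claim is
thus uniqueness for a differential equation with $C^1$ coefficients.
\EndPf

\begin{theorem}\label{t:sym}
Under Assumption~\ref{a:rev}, every solution of Problem B satisfies
$r(t)=r(T-t)$ for $0\le t\le T$, and $g(r(0))=0$.
\end{theorem}
In particular, the overflow takes place in the state in which the busy
period began.

{\bf Proof}: Choose $\tau$ with $A_r(\tau)=B/2$. By \eqref{e:reflect},
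both $r^-$ and $r^+$ are minimizers. By Lemma~\ref{l:mult}, each agrees
with $r$ on their common domain. If $2\tau<T$, this gives
$A_r(2\tau)=B$. If $2\tau>T$, it gives $A_r(2\tau-T)=0$. Both are
impossible for a solution. So $2\tau=T$ and $r=r^-$.

Since $A_r<B$ before $T$, we have $g(r(T))\ge0$. Suppose $g(r(T))>0$.
Prolong $r$ along the drift, at no cost, until its net input is some
$B'>B$. The prolonged path is a minimizer for $B'$. The concave
nondecreasing function $\cali$ is constant on $[B,B']$, hence on
$[B,\infty)$, so this minimizer has $\theta=0$. As $H_x(x,0)=0$,
\eqref{e:ham} gives $p\equiv0$ and $\nabla V(r(0))=0$. By [B] the drift
vanishes at $r(0)$, so $r$ is constant. By [C] its net input is
negative, a contradiction.
\EndPf

\begin{cor}
Under Assumption~\ref{a:rev}, two solutions for the same $B$ with the
same midpoint coincide. For all but countably many $B$, two solutions
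with the same initial point coincide. If $K=1$, there is at most one
solution for each of these $B$.
\end{cor}

{\bf Proof}: The quantity $H(r,p)+\theta g(r)$ is conserved by
\eqref{e:ham}, and it is zero at $T$. At the midpoint $x$ we have
$r'=0$, so $p=\nabla V(x)/2$ and $\theta g(x)=\ell(x,0)$. If $g(x)=0$
then $\nabla V(x)=0$, contrary to [C]. So $x$ determines $\theta$, and
hence the trajectory. It also determines $T/2$, as the first time at
which a further $B/2$ has accumulated.

By Theorem~\ref{t:concave}, $\cali$ is differentiable off a countable
set. There $\theta=\cali'(B)$, and $r(0)$ determines the solution
through \eqref{e:ham}. For $K=1$, $r(0)$ is the only zero of $g$.
\EndPf

\section{Stochastic buffer model}\label{s:buffer}
We now drop the scaling. Let $X_t$ be a stationary measurable Markov
process with law $\pi$. The net input rate is $g(X_t)$, where $g$ is now
any function in $L^1(\pi)$. Put $m=-\int g\,d\pi$. A buffer of size
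$B>0$, initially empty, loses during $[0,T]$ the amount
\begin{equation}\label{e:sup}
\Lambda_T=\sup\sum_k\left(\int_{s_k}^{t_k}g(X_t)\,dt-B\right).
\end{equation}
The supremum is over finite, possibly empty, families of disjoint
subintervals of $[0,T]$. To check this known formula, note that the loss
in an interval is at least its net input minus $B$. For equality, take
in each busy period with loss the interval from its start to the last
time the buffer is full.

By \eqref{e:sup}, $\E\Lambda_T$ is superadditive in $T$ and
$\E\Lambda_T+B$ is subadditive. So the loss rate
$L(B)=\lim\E\Lambda_T/T$ exists, and
\begin{equation}\label{e:sandwich}
\E\Lambda_T\le TL(B)\le\E\Lambda_T+B .
\end{equation}
By conservation of fluid, capacity goes unused at the rate
$U(B)=L(B)+m$. Replacing $g$ by $-g$ interchanges full and empty, and
hence $L$ and $U$.

\subsection{Finite chains}
Let $X$ be a finite irreducible chain with generator $Q=(q_{ij})$, and
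let $Q^*$ be the adjoint of $Q$ in $L^2(\pi)$. Suppose that $g$ takes
both signs, is never zero, and has $m>0$. We call such a $g$ {\em
regular}. Call a state $i$ {\em up} or {\em down} according to the sign
of $g_i$, and put $R=\diag(g_i)$.

For $0<y<B$, let $h_i(y)$ be the stationary probability that the content
exceeds $y$, given $X=i$. The standard equations of the fluid model
\cite{ams,Mi} state that $h$ extends continuously to $[0,B]$, with
\begin{equation}\label{e:ode}
Rh'=Q^*h,\qquad h_i(0)=1\ \ (i\text{ up}),\qquad h_i(B)=0\ \ (i\text{ down}),
\end{equation}
and that $L(B)=\sum_i\pi_ig_ih_i(B)$.

\subsection{A formula for the loss}
Below, $\|\cdot\|$ is the Euclidean operator norm.

\begin{lemma}\label{l:formula}
Let $Q=Q^*$ and let $g$ be regular. There are positive diagonal matrices
$Z$ and $W_1$, and a real matrix $\Gamma=(v\,|\,\Gamma_1)$ with first
column $v\ne0$ and $\|\Gamma\|<1$, none depending on $B$, such that
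\begin{equation}\label{e:formula}
\frac{L(B)}{U(B)}=u^{\top}(I-NN^{\top})^{-1}u,\qquad
u=e^{-BZ/2}v,\quad N=e^{-BZ/2}\Gamma_1e^{-BW_1/2}.
\end{equation}
\end{lemma}

{\bf Proof}: Put $S=R^{-1}Q$ and $[f,h]=\sum_i\pi_ig_if_ih_i$. This form
is nondegenerate, and $[\one,\one]=-m<0$. The Dirichlet form $-[f,Sh]$
is symmetric and nonnegative, and its null vectors are the constants. So
it is positive definite on $\{f:[\one,f]=0\}$. Diagonalize the two forms
simultaneously on that subspace, and adjoin $\psi_0=\one/\sqrt m$. We
obtain a $[\,,]$-orthogonal basis $\phi_1,\phi_2,\dots,\psi_0,\psi_1,\dots$
with
\[
[\phi_k,\phi_k]=1,\quad S\phi_k=-z_k\phi_k,\qquad
[\psi_j,\psi_j]=-1,\quad S\psi_j=w_j\psi_j .
\]
Here $z_k>0$, $w_0=0$, and $w_j>0$ for $j\ge1$. Let $Z=\diag(z_k)$,
$W=\diag(w_j)_{j\ge0}$ and $W_1=\diag(w_j)_{j\ge1}$. Write
$(\alpha,\beta)$ for $f=\sum\alpha_k\phi_k+\sum\beta_j\psi_j$, so that
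$[f,f]=|\alpha|^2-|\beta|^2$.

By Sylvester's law of inertia, there are as many $\psi_j$ as down
states. The form is negative definite on the functions that vanish on
the up states. These functions therefore make up a graph
$\{(\Gamma\beta,\beta)\}$ with $\|\Gamma\|<1$. Since $\psi_0$ is not
among them, the column $v$ of $\Gamma$ with index $0$ is nonzero. The
functions that vanish on the down states form the $[\,,]$-orthogonal
complement, which is $\{(\alpha,\Gamma^\top\alpha)\}$.

By \eqref{e:ode}, $h(y)=(e^{-yZ}\alpha,e^{-(B-y)W}\beta)$ for some
$\alpha$ and $\beta$. The boundary conditions become
\[
\alpha=\Gamma e^{-BW}\beta-\sqrt m\,v,\qquad
\beta=\Gamma^\top e^{-BZ}\alpha .
\]
Also $L=[\one,h(B)]=-\sqrt m\,\beta_0$, so that
$\beta_0-\sqrt m=-U/\sqrt m$. Hence $\xi=e^{-BZ/2}\alpha$ satisfies
\[
\xi=-\frac U{\sqrt m}\,u+NN^\top\xi,\qquad\beta_0=u^\top\xi .
\]
Since $\|N\|<1$ we may solve for $\xi$, and \eqref{e:formula} follows.
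\EndPf

\section{Log-convexity}\label{s:logcvx}
We prove slightly more than \eqref{e:logcvx}. Let
\[
\Phi(B)=\int_0^1\frac{dt}{tL(B)+(1-t)U(B)}
\]
be the reciprocal of the logarithmic mean of $L$ and $U$. It equals
$m^{-1}\log(U/L)$ if $m\ne0$, and $1/L$ if $m=0$.

\begin{theorem}\label{t:logcvx}
Suppose that $L^2(\pi)$ is separable, that the transition semigroup
$P_t$ of $X$ is strongly continuous and self-adjoint on it, and that
$g\in L^1(\pi)$ takes both signs with positive probability. Then $\Phi$
is finite and concave on $(0,\infty)$. Consequently $L$ and $U$ are
positive and log-convex.
\end{theorem}
Note: for two states and regular $g$, \eqref{e:formula} shows that
$\Phi$ is affine.

{\bf Proof}: First let $X$ be finite and irreducible, and $g$ regular.
Since $I-NN^\top$ is positive definite, \eqref{e:formula} shows that
$s\le\log(U/L)$ if and only if $e^suu^\top+NN^\top\le I$. In other words,
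\begin{equation}\label{e:norm}
s\le m\Phi(B)\iff
\left\|e^{-BZ/2}\,\Gamma
\begin{pmatrix}e^{s/2}&0\\0&e^{-BW_1/2}\end{pmatrix}\right\|\le1 .
\end{equation}
Let $(B_0,s_0)$ and $(B_1,s_1)$ satisfy these inequalities. In the
matrix, substitute $(B,s)=(1-\zeta)(B_0,s_0)+\zeta(B_1,s_1)$ with $\zeta$
complex. The result is an entire function of $\zeta$. The imaginary part
of $\zeta$ only multiplies it on each side by a unitary diagonal matrix.
So its norm is bounded on the strip $0\le\mathrm{Re}\,\zeta\le1$, and is
at most $1$ on both edges. By the three lines theorem, the norm is at
most $1$ throughout the strip. Thus the region under the graph of
$m\Phi$ is convex.

In the general case we may assume $m\ge0$, by changing the sign of $g$.
As a function of $(L,U)$, $\Phi$ is continuous with values in
$(0,\infty]$. So the concavity inequality is preserved whenever $L$ and
$m$ converge. By \eqref{e:sup}, $L$ is Lipschitz in $g\in L^1(\pi)$. We
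may therefore assume that $g$ is regular and takes finitely many values.

Let $\Pi_n$ be conditional expectations on finite partitions that refine
the level sets of $g$, with $\Pi_n\to I$ strongly. Put
\[
Q_\varepsilon f=\frac{P_\varepsilon f-f}\varepsilon
+\varepsilon\Bigl(\int f\,d\pi-f\Bigr).
\]
On the range of $\Pi_n$, the operator $\Pi_nQ_\varepsilon\Pi_n$ generates
a finite irreducible reversible chain, whose stationary law is induced
by $\pi$. Since $Q_\varepsilon$ is bounded,
$\exp(t\Pi_nQ_\varepsilon\Pi_n)\to\exp(tQ_\varepsilon)$ strongly as
$n\to\infty$. By the spectral theorem, $\exp(tQ_\varepsilon)\to P_t$
strongly as $\varepsilon\to0$. Along a diagonal sequence of these
chains, the joint laws of the input rates at rational times therefore
converge to those of $g(X_t)$.

Now freeze the input rate on a grid of rational mesh $\eta$. The
quantity $\E(g(X_t)-g(X_0))^2=2\ip g{g-P_tg}_\pi$ is nondecreasing in
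$t$. So by \eqref{e:sup}, freezing changes $\E\Lambda_T$ by at most
\[
T\bigl(2\ip g{g-P_\eta g}_\pi\bigr)^{1/2}.
\]
The corresponding bound holds for each approximating chain, and these
bounds converge to the one displayed. The expected frozen losses
converge as well. Letting $\eta\to0$ shows that $\E\Lambda_T$ converges,
and by \eqref{e:sandwich} so does $L(B)$. This proves the concavity
inequality in general.

If $\Phi$ were infinite at one point, that inequality would make it
infinite on all of $(0,\infty)$. Then $L\equiv0$. By \eqref{e:sandwich}
and \eqref{e:sup}, almost surely no interval would have positive net
input, so $g\le0$ almost everywhere. This was excluded.

Finally, $1/L=\int_0^\Phi e^{my}\,dy$ and $1/U=\int_0^\Phi e^{-my}\,dy$.
The logarithm of either integral is an increasing concave function of
$\Phi$.
\EndPf

\begin{theorem}\label{t:converse}
A finite irreducible chain is reversible if and only if $L$ is
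log-convex on $(0,\infty)$ for every regular $g$.
\end{theorem}

{\bf Proof}: One direction is Theorem~\ref{t:logcvx}. For the other,
single out any state and call it $0$. For $i\ne0$ put $x_i=\pi_iq_{i0}$
and $y_i=\pi_0q_{0i}$. By stationarity $\sum x_i=\sum y_i=\nu$, say, and
$\nu>0$. Choose $c_i>0$, and take $g_i=c_i/\pi_i$ and $g_0=-M$. This $g$
is regular for large $M$.

In \eqref{e:ode} we have $0\le h\le1$. So $h_0'=O(1/M)$, and $h_0\to0$
uniformly on $[0,B]$ as $M\to\infty$. Let the subscript $+$ denote
restriction to the states $i\ne0$. Then $L(B)$ converges to
\[
F(B)=\ip\one{R_+\exp(BR_+^{-1}Q_+^*)\one}_\pi ,
\]
and $F$ is therefore log-convex. We have $(Q_+\one)_i=-x_i/\pi_i$ and
$(Q_+^*\one)_i=-y_i/\pi_i$, so
\[
F(0)=\sum c_i,\qquad F'(0)=-\nu,\qquad F''(0)=\sum\frac{x_iy_i}{c_i}.
\]
In the inequality $F(0)F''(0)\ge F'(0)^2$, let $c_i\to(x_i+y_i)/2$.
Summing over those $i$ with $x_i+y_i>0$, we get
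\[
0\ge\nu-\sum\frac{2x_iy_i}{x_i+y_i}=\sum\frac{(x_i-y_i)^2}{2(x_i+y_i)} .
\]
So $x_i=y_i$ for all $i$. Since the state $0$ was arbitrary, this is
detailed balance.
\EndPf

In Theorem~\ref{t:logcvx} the loss rate cannot be replaced by the tail
probability of an infinite buffer. Take a birth--death chain on
$\{0,1,2\}$ with regular $g$, in which only $0$ is down. The conditional
tails satisfy $Rh'=Qh$ and $h_1(0)=h_2(0)=1$. So $h_2'(0)=0$, while
$h_2(\infty)=0$, and $h_2$ is not convex. Multiplying $g_2$ and $q_{21}$
by $\varepsilon$ is a time change that leaves $h$ unchanged. As
$\varepsilon\to0$ the tail $\sum\pi_ih_i$ tends to $h_2$, so for small
$\varepsilon$ it is not convex either.

\section{Complete monotonicity}\label{s:cm}
A positive mixture of exponentials is log-convex, and one might suspect
that this is the reason for Theorem~\ref{t:logcvx}. It is so for the
model of \cite{ams}, but not in general.

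\begin{theorem}\label{t:cm}
Let $X$ be finite, irreducible and reversible, and let $g$ be regular.
If the block $Q_{+-}$ of rates from up states to down states has rank
one, then $L$ is completely monotone on $(0,\infty)$. This covers
birth--death chains with increasing regular $g$. There is a reversible
four-state example, with $Q_{+-}$ of rank two, in which $L$ is not
completely monotone.
\end{theorem}

{\bf Proof}: We keep the notation of Lemma~\ref{l:formula}. By
\eqref{e:formula} and $U=L+m$,
\begin{equation}\label{e:series}
L=m\sum_{n\ge1}\Bigl(\sum_{k\ge0}u^\top(NN^\top)^ku\Bigr)^n .
\end{equation}
The kernel of the map $(\alpha,\beta)\mapsto\alpha-\Gamma\beta$ consists
of the functions that vanish on the up states. So this map depends only
on the values at the up states. Apply it to $Sf$, where
$f=(\Gamma\beta,\beta)$. The result is $-(Z\Gamma+\Gamma W)\beta$, while
the values of $Sf$ at the up states are $R_+^{-1}Q_{+-}f$. Hence
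$Z\Gamma+\Gamma W$ has rank at most one. That is, for some real numbers
$\rho_k$ and $\sigma_j$,
\[
\Gamma_{kj}=\frac{\rho_k\sigma_j}{z_k+w_j}.
\]
Changing the sign of a row or a column of $\Gamma$ does not affect
\eqref{e:formula}, so we may take all entries nonnegative. Then
\eqref{e:series} is a convergent sum of decaying exponentials with
nonnegative coefficients.

For the example, take up states $1,2$ with $g=1$ and down states $1',2'$
with $g=-2$. Let the rates be symmetric, with $q_{11'}=6$, $q_{22'}=8$,
$q_{1'2'}=\varepsilon$, and no other transitions. At $\varepsilon=0$ the
matrix $S$ is diagonalizable, with eigenvalues $-3,-4,0,0$. So as
$\varepsilon\to0$ we have $z_1\to3$, $z_2\to4$ and $w_1\to0$, with
$w_1>0$. Up to sign, $\phi_k$ tends to a vector supported on $\{k,k'\}$.
The vectors $\psi_0$ and $\psi_1$ tend to multiples of the sum and the
difference of the indicators of the two pairs. Hence, up to signs of
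rows and columns, $\Gamma$ tends to a matrix with rows
$\gamma_1(1,1)$ and $\gamma_2(1,-1)$, where $\gamma_1\gamma_2\ne0$. Thus
$\Gamma_{10}\Gamma_{20}\Gamma_{11}\Gamma_{21}<0$ for small $\varepsilon$.

Expand \eqref{e:series} in exponentials. The expansion converges
absolutely for large $B$. Its exponents have the form
$n_1z_1+n_2z_2+jw_1$ with $0\le j<n_1+n_2$. For small $\varepsilon$, the
exponent $z_1+z_2+w_1$ arises only from the term $mu^\top NN^\top u$,
and its coefficient is
$2m\Gamma_{10}\Gamma_{20}\Gamma_{11}\Gamma_{21}<0$. By Bernstein's
theorem and the uniqueness of Laplace transforms, $L$ is not completely
monotone.
\EndPf

\end{document}
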